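\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\newcommand{\hr}{\widehat{\rho}}
\newcommand{\br}{\breve{\rho}}
\newcommand{\hs}{\widehat{\sigma}}
\newcommand{\hk}{\widehat{k}}
\newcommand{\bk}{\breve{k}}

\begin{document}

\title{Model Selection for Explosive Models: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the limit theory of Tao and
Yu (2017) for information criteria that choose between a unit root and an
explosive root. Every criterion compares the squared Dickey--Fuller statistic
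with a deterministic threshold. In the mildly explosive and the regular
explosive model alike, the limit of that statistic follows from one scalar
central limit theorem and two variance calculations. The limit distribution of
the explosive OLS estimator is not needed. The resulting formula covers every
penalty and all three types of initial condition. It confirms the consistency
of AIC, BIC and HQIC for fixed explosive roots and for roots $1+n^{\alpha}/n$,
and it shows that several of the original statements need correction. The
results for indirect inference are then deduced from those for OLS.
\end{abstract}

\section{Introduction}

An information criterion can decide whether an autoregressive root equals one
or exceeds one, a question that arises in the study of asset price bubbles.
Tao and Yu (2017, hereafter TY) describe how this decision behaves in large
samples. Their main theorem comes in four parts, TY 3.1, 3.4, 3.6 and 3.8,
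which treat a unit root, a root local to unity, a mildly explosive root and a
fixed explosive root. BIC and HQIC choose the unit root model in the first two
cases, while the choice of AIC stays random. In the last two cases the outcome
depends on the size of the penalty relative to the growth of the series.

TY handle the models one at a time. They quote the limits of the sample
variance, the sample covariance and the OLS estimator from the literature on
each model, substitute these into the two criteria, and expand the logarithms.
The probabilistic work is done in the quoted papers.

In this paper we show that most of that work can be avoided. The selection rule
can be solved exactly, so no logarithm is expanded. An explosive path is close
in mean square to one random multiple of a geometric sequence, and only that
multiple needs a limit law. For the sample covariance, which is the delicate
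term in explosive limit theory, a variance calculation is enough. The main
theorem thus reduces to two short arguments, one near unity and one for all
explosive roots. They rest on the law of large numbers, Lindeberg's central
limit theorem and Donsker's theorem, and quote no result on autoregressions.

With OLS we obtain the limit in every case that TY consider, so each of their
assertions is proved wherever it is true. Some are false as printed, because
the initial condition is not always negligible and the logarithm cannot always
be linearized. We give the correct limits together with counterexamples. The
conclusions about AIC, BIC and HQIC in TY's abstract all stand. Numbering and
comments refer to the arXiv version of their paper.

Section 2 sets up the problem and reviews earlier work. Section 3 states the
main theorem, and Section 4 extends it to indirect inference. Section 5
concludes. Proofs are in the appendix, where Sections A and B contain the whole
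proof of the main theorem. We write $\Rightarrow$ for weak convergence and
$\|\cdot\|$ for the Euclidean norm. Integrals without limits are over $[0,1]$.

\section{Models, Information Criteria and Related Literature}

The observations $X_0,\dots,X_n$ satisfy
\begin{equation}\label{model}
X_t=\rho_nX_{t-1}+u_t,\qquad u_t\overset{iid}{\sim}(0,\sigma^2),\quad
0<\sigma^2<\infty .
\end{equation}
The unit root (UR) model has $\rho_n=1$. The local-to-unity explosive (LTUE)
model has $\rho_n=1+c/n$ with $c>0$. The mildly explosive (ME) model has
$\rho_n=1+c_n/n$ with $c_n\to\infty$ and $c_n/n\to0$. The regular explosive
(EX) model has a fixed $\rho_n=\rho>1$. The initial condition is the one that
TY take from Phillips and Magdalinos (2009).

\begin{assumption}\label{IN}
$X_0=\sum_{j=0}^{\kappa_n}u_{-j}$, where $\kappa_n\to\infty$ and
$\kappa_n/n\to\tau\in[0,\infty]$.
\end{assumption}

Put $x=(X_0,\dots,X_{n-1})'$ and $u=(u_1,\dots,u_n)'$, so that the OLS
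estimator is $\hr=\rho_n+x'u/\|x\|^2$. Let $\hs_0^2$ and $\hs_1^2$ be the mean
squared residuals at the coefficients $1$ and $\hr$. For a penalty $p_n\ge0$
the criterion is
\[
IC_k=\log\hs_k^2+kp_n/n,\qquad k=0,1 .
\]
AIC, BIC and HQIC have $p_n=2$, $\log n$ and $2\log\log n$. We set $\hk=1$ if
$IC_1<IC_0$, and $\hk=0$ otherwise. The proofs show that $\|x\|$ and $\hs_1$
are positive with probability tending to one, and we ignore the complementary
event.

By Pythagoras' theorem, for every real $a$,
\begin{equation}\label{pyth}
\sum_{t=1}^n(X_t-aX_{t-1})^2=n\hs_1^2+(\hr-a)^2\|x\|^2 .
\end{equation}
The choice $a=1$ gives the exact selection rule
\begin{equation}\label{rule}
\hk=1\iff T_n^2>q_n,\qquad\text{where}\quad
T_n=\frac{(\hr-1)\|x\|}{\hs_1},\quad q_n=n\bigl(e^{p_n/n}-1\bigr).
\end{equation}
The choice $a=\rho_n$ and the law of large numbers give
\begin{equation}\label{var}
\hs_1^2\to_p\sigma^2\qquad\text{whenever}\qquad
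(\hr-\rho_n)\|x\|=o_p(\sqrt n).
\end{equation}

Rule (\ref{rule}) is the textbook link between a likelihood ratio and a
$t$-statistic. Phillips (2008) obtained the UR selection probabilities in terms
of this statistic, and Phillips and Lee (2015) showed that BIC can detect a
mildly explosive root. For lag order selection with explosive roots, see
P\"otscher (1989) and Nielsen (2006).

For the explosive cases TY rely on the Cauchy limit theory of Anderson (1959),
Phillips and Magdalinos (2007) and Magdalinos (2012). Magdalinos and Petrova
(2024) develop that theory for ME and EX roots together. We use none of these
limit theorems, but the idea of approximating an explosive path through its
terminal value goes back to Anderson. Near unity we use the summation
identities of Phillips (1987a, b); see also Chan and Wei (1987). Phillips
(2012) developed the limit theory of the indirect inference estimator from
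integral formulas for its binding function. We replace those formulas by a tail
bound, whose exponential inequality is due to de la Pe\~na (1999) and Bercu and
Touati (2008). Gonz\'alez and Rojas (2019) evaluate that inequality for a
Gaussian autoregression through a determinant, as we do.

\section{Limit Properties under OLS Estimation}

Let $B$ and $B_0$ be independent standard Brownian motions. For real $c$ and
$\tau<\infty$ define
\[
J(r)=\sqrt\tau\,e^{cr}B_0(1)+\int_0^re^{c(r-s)}dB(s),\qquad
V=\int J^2,\qquad R=\frac{J(1)^2-J(0)^2-1}{2V}.
\]
It\^o's formula gives $R=c+\int JdB/V$, so that
\[
\zeta^2:=R^2V=\frac{(\int JdB)^2}{\int J^2}+2c\int JdB+c^2\int J^2 .
\]
For $c=0$ and $\tau=\infty$ put $\zeta^2=B(1)^2$.

\begin{theorem}\label{local}
Let Assumption \ref{IN} hold. Suppose the data come from the UR model
($c=0$), or from the LTUE model with $\tau<\infty$. Then
$T_n^2\Rightarrow\zeta^2$, and:
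\begin{enumerate}
\item[(1)] if $p_n\to\infty$, then $P\{\hk=0\}\to1$;
\item[(2)] if $p_n=2$, then $P\{\hk=0\}\to P(\zeta^2<2)$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{start}
This is TY 3.1 and 3.4, without their condition $p_n/n\to0$. One correction is
involved. TY 3.4(2) starts $J$ at zero even when $\tau>0$, but the limit
depends on $\tau$. Indeed $\zeta^2/\tau\to c(e^{2c}-1)B_0(1)^2/2$ as
$\tau\to\infty$, so that $P(\zeta^2<2)\to0$ when $c>0$.
\end{remark}

\begin{theorem}\label{expl}
Let Assumption \ref{IN} hold, with any $\tau\in[0,\infty]$. Suppose the data
come from the ME model or the EX model, and put
\[
\lambda_n=\frac{\rho_n^{2n}\,\{1+\kappa_n(\rho_n^2-1)\}}{(1+\rho_n)^2}.
\]
Then $T_n^2/\lambda_n\Rightarrow\chi^2(1)$, and for every penalty sequence
\begin{equation}\label{main}
P\{\hk=0\}-P\bigl(\chi^2(1)<q_n/\lambda_n\bigr)\to0 .
\end{equation}
\end{theorem}

The three cases distinguished by TY can be read off from (\ref{main}).

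\begin{corollary}\label{cor}
In the setting of Theorem \ref{expl}, let $p_n/\rho_n^{2n}\to\gamma$.
\begin{enumerate}
\item[(1)] If $\gamma=0$ and $p_n=O(n)$, then $P\{\hk=1\}\to1$. In particular
AIC, BIC and HQIC are consistent in the EX model, and in the ME model with
$c_n=n^\alpha$, $0<\alpha<1$.
\item[(2)] If $0<\gamma<\infty$, $p_n=o(n)$, and the model is ME with
$\kappa_nc_n=o(n)$, then $P\{\hk=0\}\to P(\chi^2(1)<4\gamma)$.
\item[(3)] If $\gamma=\infty$, and the model is either ME with
$\kappa_nc_n=O(n)$ or EX with $\tau<\infty$, then $P\{\hk=0\}\to1$. In the EX
case this also holds for $0<\gamma<\infty$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{ce1}
TY 3.6 has no condition on $\kappa_nc_n$, although its proof uses
$X_0=o_p(\sqrt{n/c_n})$, which amounts to $\kappa_nc_n=o(n)$. Without such a
condition its parts (2) and (3) fail, even for BIC and $\tau=0$. Let
$\ell_n=\log\log n$ and $\kappa_n=\lfloor n\ell_n^{-1/4}\rfloor$. Take
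$\rho_n^{2n}=\log n$, for which $\gamma=1$, or
$\rho_n^{2n}=\ell_n^{-1/2}\log n$, for which $\gamma=\infty$. In both cases
$c_n\sim\ell_n/2$ and $\lambda_n\sim\rho_n^{2n}\ell_n^{3/4}/4$. Hence
$q_n/\lambda_n\to0$ and $P\{\hk=0\}\to0$, whereas the printed limits are
$P(\chi^2(1)<4)$ and $1$.
\end{remark}

\begin{remark}\label{ce2}
TY 3.6 and 3.8 also leave $p_n/n$ unrestricted. Let $\tau<\infty$, and take
$p_n=n^3$ with either $c_n=\sqrt n$ or a fixed root. Then $\gamma=0$, but
$\log q_n\sim n^2$ and $\log\lambda_n=O(n)$. So $P\{\hk=0\}\to1$, contrary to
part (1) of both theorems. By Corollary \ref{cor}(3), the nondegenerate limit
in TY 3.8(2) must be replaced by $P\{\hk=0\}\to1$. In the EX model,
(\ref{main}) shows that the decision switches as $\lim p_n/n^2$ crosses
$2\log\rho$. This agrees with the $o(n^2)$ penalty condition of P\"otscher
(1989) for purely explosive autoregressions.
\end{remark}

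The explosive result extends to weakly dependent errors.

\begin{proposition}\label{dep}
Let $u_t=\sum_{j\ge0}F_j\varepsilon_{t-j}$, where
$\varepsilon_t\overset{iid}{\sim}(0,\sigma_\varepsilon^2)$,
$\sum j^{1/2}|F_j|<\infty$ and $F(1)=\sum F_j\ne0$. Then Theorem \ref{expl}
holds with $\omega^2\lambda_n$ in place of $\lambda_n$, where
$\omega^2=F(1)^2/\sum F_j^2$.
\end{proposition}

\begin{remark}
TY 3.10 has $F(1)^2$ in place of $\omega^2$. The divisor is needed because
$\hs_1^2$ estimates the variance of $u_t$, which is
$\sigma_\varepsilon^2\sum F_j^2$.
\end{remark}

\section{Limit Properties under Indirect Inference}

Let $P_a$ be the law of (\ref{model}) with root $a\in\mathbb R$, standard
normal errors and $X_0=0$. Following Phillips (2012), the binding function is
$b_n(a)=E_a\hr$ and the indirect inference estimator is $\br=b_n^{-1}(\hr)$.
Normality enters only this definition and is not assumed of the data. Put
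$h_n(c)=n\{b_n(1+c/n)-1\}$, and let $h(c)$ be the mean of $R$ when $\tau=0$.

\begin{lemma}\label{bind}
\begin{enumerate}
\item[(1)] For each $\epsilon>0$ there is a constant $C$ such that
$|b_n(a)-a|\le\epsilon|a-1|+C/n$ for all $n\ge C$ and all real $a$.
\item[(2)] The functions $h$ and, for large $n$, $h_n$ are increasing
homeomorphisms of $\mathbb R$. Moreover $h_n\to h$ and $h_n^{-1}\to h^{-1}$
locally uniformly.
\end{enumerate}
\end{lemma}

Thus $\br$ is well defined, and $h$ is the limiting binding function that
Phillips (2012) and TY write in integral form. The one fact that we quote about
it is $h(0)\neq0$. This value is the mean of $\int BdB/\int B^2$, about $-1.78$
(see Phillips, 2012). It is used only for the strict inequality and for part
(3) of Theorem \ref{iilocal}.

Let $\bk$ be the model selected when $IC_1$ is computed from the residuals at
$\br$. Taking $a=\br$ in (\ref{pyth}) gives
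\begin{equation}\label{iirule}
\bk=1\iff Q_n>q_n,\qquad\text{where}\quad
Q_n=T_n^2-e^{p_n/n}(\br-\hr)^2\|x\|^2/\hs_1^2 .
\end{equation}
In particular, $\bk\le\hk$ in every sample.

\begin{theorem}\label{iilocal}
Let the conditions of Theorem \ref{local} hold.
\begin{enumerate}
\item[(1)] If $p_n\to\infty$, then $P\{\bk=0\}\to1$.
\item[(2)] If $p_n=2$ and $\tau<\infty$, then
\[
P\{\bk=0\}\to P(Q<2)>P(\zeta^2<2),\qquad\text{where}\quad
Q=\{2Rh^{-1}(R)-h^{-1}(R)^2\}V .
\]
\item[(3)] If $p_n=2$ and $\tau=\infty$ in the UR model, then
$P\{\bk=0\}\to1$.
\end{enumerate}
\end{theorem}

\begin{remark}
TY find that indirect inference helps AIC under the UR model and hurts it under
the LTUE model. The inequality $\bk\le\hk$ explains both findings: no estimator
fits better than OLS, so any other estimator favors the UR model. The variable
$Q$ is $\vartheta^2$ of TY 4.4, with $J$ started as in Remark \ref{start}. At
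$c=0$ it corrects a sign and a misplaced square in $\varsigma^2$ of TY 4.1.
Part (3) replaces their formula for $\tau=\infty$, which applies $h^{-1}$ to
$\hr-1$ on a scale other than $1/n$.
\end{remark}

\begin{theorem}\label{iiexpl}
Let the conditions of Theorem \ref{expl} hold. If $p_n=O(n)$ or
$q_n/\lambda_n\to\infty$, then (\ref{main}) holds with $\bk$ in place of $\hk$.
Hence so does all of Corollary \ref{cor}.
\end{theorem}

\begin{remark}
This is the corrected form of TY 4.6 and 4.8, to which the counterexamples of
Remarks \ref{ce1} and \ref{ce2} also apply. For penalties outside the two
stated classes we claim only the bound $\bk\le\hk$.
\end{remark}

\section{Conclusion}

This paper derives the limit theory of TY from an exact selection rule and
classical limit theorems for independent variables. Near unity the
Dickey--Fuller statistic is bounded in probability, so every divergent penalty
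selects the unit root. For mildly and regularly explosive roots its square is
asymptotically $\lambda_n\chi^2(1)$, and the decision is governed by the ratio
$q_n/\lambda_n$. In the mildly explosive model this ratio reduces to TY's
$4p_n/\rho_n^{2n}$ when the penalty is $o(n)$ and the initial condition is
negligible. Indirect inference can only move the decision toward the unit root.

\appendix
\section*{Appendix}

Throughout, $\rho=\rho_n$ and $\delta=\rho_n-1$.

\section{Proof of Theorem \ref{local}}\label{A}

Let $d=\delta x+u$ be the vector of first differences. Then
$\hr-1=x'd/\|x\|^2$, and summing $X_t^2-X_{t-1}^2$ gives
\begin{equation}\label{tele}
2x'd=X_n^2-X_0^2-\|d\|^2 .
\end{equation}

\emph{Finite $\tau$.} The argument needs only $n\delta\to c\in\mathbb R$, and
it applies equally to $X_0=0$ with $\tau=0$. Put $Y_t=X_0+u_1+\dots+u_t$. By
Donsker's theorem and the central limit theorem for the independent term $X_0$,
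we have $Y_{\lfloor n\cdot\rfloor}/(\sigma\sqrt n)\Rightarrow
B_\tau:=B+\sqrt\tau B_0(1)$. Induction on $t$ gives
$X_t=Y_t+\delta\sum_{j=0}^{t-1}\rho^{t-1-j}Y_j$, and
$\max_{j\le n}|\rho^j-e^{cj/n}|\to0$. By continuous mapping,
\[
\frac{X_{\lfloor n\cdot\rfloor}}{\sigma\sqrt n}\Rightarrow\Phi B_\tau=J,
\qquad\text{where}\quad(\Phi f)(r)=f(r)+c\int_0^re^{c(r-s)}f(s)\,ds .
\]
Thus $\|x\|^2/(\sigma n)^2\Rightarrow V>0$. It follows that
$\|\delta x\|=O_p(1)$ and $\|d\|^2/n\to_p\sigma^2$. Now (\ref{tele}) gives
$x'd/(\sigma^2n)\Rightarrow RV$, jointly with the previous limit. So
$(\hr-\rho)\|x\|=O_p(1)$, and by (\ref{var})
\begin{equation}\label{joint}
\bigl(n(\hr-1),\ \|x\|^2/n^2,\ \hs_1^2\bigr)\Rightarrow(R,\ \sigma^2V,\ \sigma^2).
\end{equation}
Hence $T_n^2\Rightarrow R^2V$.

\emph{The UR model with $\tau=\infty$.} Here $|X_0|/\sqrt n\to_p\infty$ and
$\max_{t\le n}|X_t-X_0|=O_p(\sqrt n)$. Therefore
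$\|x\|=\sqrt n|X_0|(1+o_p(1))$, and $x'd=X_0(X_n-X_0)+O_p(n)$ by (\ref{tele}).
So $|\hr-1|\,\|x\|=|X_n-X_0|/\sqrt n+o_p(1)$, and (\ref{var}) gives
$T_n^2\Rightarrow B(1)^2$.

\emph{Selection probabilities.} We have $q_n\ge p_n$, and $q_n\to2$ when
$p_n=2$. Both parts now follow from (\ref{rule}), provided
$P(\zeta^2=2)=0$. This is clear for $\tau=\infty$. For $\tau<\infty$ we check
that $(R,V)$ has a density. Regress the Gaussian process $J$ on the
nondegenerate normal variable $\eta=J(\frac12)-E[J(\frac12)\mid J(0),J(1)]$.
This gives $J=\eta f+\widetilde J$, where $\widetilde J$ is independent of
$\eta$ and $f$ is continuous with $f(0)=f(1)=0$ and $f(\frac12)=1$. The
variable $RV=(J(1)^2-J(0)^2-1)/2$ has a density and depends only on
$\widetilde J$. Given $\widetilde J$, the variable $V$ is a nonconstant
quadratic in $\eta$. So $(RV,V)$ has a density, and hence so does $(R,V)$.
\hfill$\square$

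\section{Proof of Theorem \ref{expl} and Corollary \ref{cor}}\label{B}

Put $v=(1,\rho,\dots,\rho^{n-1})'$ and
\[
W=\rho^{-n}X_n=X_0+\sum_{t=1}^n\rho^{-t}u_t,\qquad
s_n^2=\kappa_n+1+\sum_{t=1}^n\rho^{-2t},\qquad m_n=s_n\|v\| .
\]
In both models $n\delta\to\infty$. Since $\rho^j\ge1+j\delta$, this gives
$\rho^n\to\infty$ and $\|v\|^2/n\to\infty$. Summing the two geometric series,
\[
\delta^2m_n^2=\frac{(\rho^{2n}-1)\{1-\rho^{-2n}+(\kappa_n+1)(\rho^2-1)\}}
{(1+\rho)^2}\sim\lambda_n\to\infty .
\]

The variable $W$ is a sum of iid errors with weights in $[0,1]$, and the
squared weights add up to $s_n^2\to\infty$. By Lindeberg's theorem,
$W/s_n\Rightarrow\sigma Z$ with $Z$ standard normal.

Solving (\ref{model}) backward from $X_n$ gives
$X_t-\rho^tW=-\sum_{j=1}^{n-t}\rho^{-j}u_{t+j}$, which has mean zero and
variance at most $\sigma^2s_n^2$. Hence
\begin{equation}\label{rank}
E\|x-Wv\|^2=O(ns_n^2)=o(m_n^2).
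\end{equation}
By the triangle inequality, $\|x\|/m_n\Rightarrow\sigma|Z|$ and
$E\|x\|^2=O(m_n^2)$.

The terms $X_{t-1}u_t$ are orthogonal, so
$E(x'u)^2=\sigma^2E\|x\|^2=O(m_n^2)$. As $|Z|>0$ almost surely,
\begin{equation}\label{noise}
(\hr-\rho)\|x\|=x'u/\|x\|=O_p(1).
\end{equation}
Thus $\hs_1\to_p\sigma$ by (\ref{var}), and
\begin{equation}\label{last}
\frac{T_n}{\delta m_n}=\frac1{\hs_1}\left(\frac{\|x\|}{m_n}
+\frac{x'u/\|x\|}{\delta m_n}\right)\Rightarrow|Z| .
\end{equation}
So $T_n^2/\lambda_n\Rightarrow\chi^2(1)$. The limit law is continuous, so the
distribution functions converge uniformly. Evaluating them at $q_n/\lambda_n$
and using (\ref{rule}) proves (\ref{main}).

In part (1) of the corollary, $q_n=O(p_n)$ and
$\lambda_n\ge\rho^{2n}/(1+\rho)^2$, so $q_n/\lambda_n\to0$. For the stated
examples, note that $\rho^{2n}\ge\exp(n^\alpha)$ when $c_n=n^\alpha$. In part
(2), $q_n\sim p_n$ and $\lambda_n\sim\rho^{2n}/4$. In part (3),
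$q_n/\lambda_n\to\infty$: in the ME case because $q_n\ge p_n$ and
$\lambda_n=O(\rho^{2n})$, and in the EX case because $q_n\ge p_n^2/(2n)$ and
$\lambda_n=O(n\rho^{2n})$. \hfill$\square$

\section{Proof of Proposition \ref{dep}}

Keep the notation of Section \ref{B}, with $\sigma^2=Eu_t^2$. By the ergodic
theorem $\|u\|^2/n\to\sigma^2$, so (\ref{var}) still holds. Write
$W=\sum_{t\in\mathbb Z}w_tu_t$. The weights lie in $[0,1]$ and have total
variation $2$, so $\sum_t(w_{t+j}-w_t)^2\le2j$. Hence
\[
W-F(1)\sum_tw_t\varepsilon_t=\sum_jF_j\sum_t(w_{t+j}-w_t)\varepsilon_t
\]
is bounded in $L^2$, and $W/s_n\Rightarrow\omega\sigma Z$. For any constants
$a_t$, Minkowski's inequality gives
$E(\sum a_tu_t)^2\le\sigma_\varepsilon^2(\sum|F_j|)^2\sum a_t^2$. So
(\ref{rank}) still holds, and $\|x\|/m_n\Rightarrow\omega\sigma|Z|$.

Two weaker bounds replace (\ref{noise}). First,
$|x'u|\le|W||v'u|+\|x-Wv\|\|u\|=o_p(m_n\sqrt n)$, so $\hs_1\to_p\sigma$.
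Second, squaring and summing (\ref{model}), and then using (\ref{rank}),
\begin{align*}
2\rho\,x'u&=\rho^{2n}W^2-(\rho^2-1)\|x\|^2-X_0^2-\|u\|^2\\
&=W^2-X_0^2-\|u\|^2+o_p(\delta m_n^2)=O_p(s_n^2+n)+o_p(\delta m_n^2).
\end{align*}
Since $\delta m_n^2\asymp\rho^{2n}s_n^2\ge\|v\|^2$, both $s_n^2$ and $n$ are
$o(\delta m_n^2)$. The second term in (\ref{last}) therefore vanishes in
probability, and $T_n/(\delta m_n)\Rightarrow\omega|Z|$. \hfill$\square$

\section{Proof of Lemma \ref{bind}}

Under $P_a$ we have $(X_1,\dots,X_{n-1})'=(I-aL)^{-1}(u_1,\dots,u_{n-1})'$,
where $L$ is the lag matrix. The difference matrix $I-L$ has singular values
$2\sin\frac{(2j-1)\pi}{4n-2}\le\pi j/n$ for $1\le j<n$. Fix an integer
$3\le\nu<n$. By Weyl's inequality, $I-aL$ has at least $\nu$ singular values
not exceeding $\mu=|a-1|+\pi\nu/n$. Diagonalizing the quadratic form $\|x\|^2$
gives $E_ae^{-\theta^2\|x\|^2/2}\le(1+\theta^2/\mu^2)^{-\nu/2}$.

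For $\theta\neq0$ the likelihood ratio
\[
\Lambda=dP_{a+\theta}/dP_a=\exp\{\theta\|x\|^2(\hr-a-\theta/2)\}
\]
has mean one. On the event $(\hr-a)/\theta\ge1$ we have
$\Lambda^{1/2}e^{-\theta^2\|x\|^2/4}\ge1$. By the Cauchy--Schwarz inequality,
that event has probability at most $(1+\theta^2/\mu^2)^{-\nu/4}$. Taking
$\theta=\pm y\mu$,
\begin{equation}\label{tail}
P_a(|\hr-a|\ge y\mu)\le2(1+y^2)^{-\nu/4},\qquad y>0 .
\end{equation}
So $|b_n(a)-a|\le2\mu\int_0^\infty(1+y^2)^{-\nu/4}dy$. The integral tends to
zero as $\nu\to\infty$, which proves (1).

For (2), use (\ref{tail}) with $\nu=3$. It makes $\hr$ uniformly integrable for
bounded $a$, so $h_n$ is continuous. It also makes $R_n=n(\hr-1)$ uniformly
integrable for bounded $n(a-1)$. By (\ref{joint}), $h_n(c_n)\to h(c)$ whenever
$c_n\to c$. Hence $h$ is continuous and $h_n\to h$ locally uniformly.

Let $c<c'$, $\bar c=(c+c')/2$ and $V_n=\|x\|^2/n^2$. The formula for $\Lambda$
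gives
\[
h_n(c')-h_n(c)=E_{1+c/n}\Bigl[(R_n-\bar c)
\bigl(e^{(c'-c)V_n(R_n-\bar c)}-1\bigr)\Bigr].
\]
The two factors have the same sign. Also $R_n\ne\bar c$ almost surely, because
$R_n$ is nondegenerate normal given $x$. So $h_n$ is strictly increasing. By
(\ref{joint}) and Fatou's lemma, $h(c')-h(c)$ is at least the same expectation
with $(R,V)$ in place of $(R_n,V_n)$. This is positive since $(R,V)$ has a
density. Part (1) with $\epsilon=1/2$ shows that $h$ and, for large $n$, $h_n$
map onto $\mathbb R$. Finally, when increasing homeomorphisms converge to an
increasing homeomorphism, their inverses converge locally uniformly.
\hfill$\square$

\section{Proof of Theorem \ref{iilocal}}

Part (1) follows from $\bk\le\hk$ and Theorem \ref{local}.

For part (2), note that $n(\br-1)=h_n^{-1}(n(\hr-1))$. Lemma \ref{bind} and
(\ref{joint}) give
\[
Q_n\Rightarrow\{R^2-(h^{-1}(R)-R)^2\}V=Q .
\]
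Since $(R,V)$ has a density, $P(Q=2)=0$, and the limit follows from
(\ref{iirule}).

Clearly $Q\le\zeta^2$. As $h(0)\ne0$, there is $r_0>0$ with
$h^{-1}(r_0)\ne r_0$. For $v_0$ slightly above $2/r_0^2$, we have
$Q<2<\zeta^2$ whenever $(R,V)$ is near $(r_0,v_0)$. Choose a continuous $f$
with $f(0)=0$, $f(1)^2=1+2r_0v_0$ and $\int f^2=v_0$. Then $f=\Phi g$, where
$g(r)=f(r)-c\int_0^rf$ vanishes at zero and so lies in the support of the law
of $B_\tau$. Thus $J$ falls in each uniform neighborhood of $f$ with positive
probability, and $P(Q<2<\zeta^2)>0$.

For part (3), Section \ref{A} gives $T_n=O_p(1)$, $\hs_1\to_p\sigma$ and
$\|x\|/n\to_p\infty$. Hence $n(\hr-1)\to_p0$ and
$n(\br-\hr)\to_ph^{-1}(0)\ne0$. Therefore $Q_n\to_p-\infty$. \hfill$\square$

\section{Proof of Theorem \ref{iiexpl}}

If $q_n/\lambda_n\to\infty$, use $\bk\le\hk$ and Theorem \ref{expl}. Suppose
now that $p_n=O(n)$. By (\ref{noise}) and $\delta\|x\|\to_p\infty$, we have
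$(\hr-1)/\delta\to_p1$, so $n(\hr-1)\to_p\infty$. Lemma \ref{bind}(1) at
$a=\br$ gives
\[
(1-\epsilon)|\br-\hr|\le\epsilon|\hr-1|+C/n .
\]
Since $\epsilon$ is arbitrary, $(\br-\hr)/(\hr-1)\to_p0$. As $e^{p_n/n}$ is
bounded, $Q_n=T_n^2(1+o_p(1))$. Hence $Q_n/\lambda_n\Rightarrow\chi^2(1)$, and
the result follows from (\ref{iirule}) as in Section \ref{B}. \hfill$\square$

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Anderson, T. W. (1959). On asymptotic distributions of estimates of
parameters of stochastic difference equations. \emph{Annals of Mathematical
Statistics} 30, 676--687.
\item Bercu, B. and A. Touati (2008). Exponential inequalities for
self-normalized martingales with applications. \emph{Annals of Applied
Probability} 18, 1848--1869.
\item Chan, N. H. and C. Z. Wei (1987). Asymptotic inference for nearly
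nonstationary AR(1) processes. \emph{Annals of Statistics} 15, 1050--1063.
\item de la Pe\~na, V. H. (1999). A general class of exponential inequalities
for martingales and ratios. \emph{Annals of Probability} 27, 537--564.
\item Gonz\'alez, R. A. and C. R. Rojas (2019). Finite sample deviation and
variance bounds for first order autoregressive processes. arXiv:1910.08390.
\item Magdalinos, T. (2012). Mildly explosive autoregression under weak and
strong dependence. \emph{Journal of Econometrics} 169, 179--187.
\item Magdalinos, T. and K. Petrova (2024). OLS limit theory for drifting
sequences of parameters on the explosive side of unity. Federal Reserve Bank of
New York Staff Report 1113.
\item Nielsen, B. (2006). Order determination in general vector
autoregressions. \emph{IMS Lecture Notes--Monograph Series} 52, 93--112.
\item Phillips, P. C. B. (1987a). Time series regression with a unit root.
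\emph{Econometrica} 55, 277--301.
\item Phillips, P. C. B. (1987b). Towards a unified asymptotic theory for
autoregression. \emph{Biometrika} 74, 535--547.
\item Phillips, P. C. B. (2008). Unit root model selection. Cowles Foundation
Discussion Paper 1653.
\item Phillips, P. C. B. (2012). Folklore theorems, implicit maps, and indirect
inference. \emph{Econometrica} 80, 425--454.
\item Phillips, P. C. B. and J. H. Lee (2015). Limit theory for VARs with mixed
roots near unity. \emph{Econometric Reviews} 34, 1035--1056.
\item Phillips, P. C. B. and T. Magdalinos (2007). Limit theory for moderate
deviations from a unit root. \emph{Journal of Econometrics} 136, 115--130.
\item Phillips, P. C. B. and T. Magdalinos (2009). Unit root and cointegrating
limit theory when initialization is in the infinite past. \emph{Econometric
Theory} 25, 1682--1715.
\item P\"otscher, B. M. (1989). Model selection under nonstationarity:
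autoregressive models and stochastic linear regression models. \emph{Annals of
Statistics} 17, 1257--1274.
\item Tao, Y. and J. Yu (2017). Model selection for explosive models.
arXiv:1703.02720. Published in \emph{Essays in Honor of Cheng Hsiao}, Advances
in Econometrics 41, 2020.
\end{list}

\end{document}
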